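# The Size of the Kuhn–Tucker Gap under Multiobjective Guignard Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** The weakest constraint qualifications of multiobjective optimization, due to Haeser and Ramos and to Stein and Volk, depend on the number of objectives. We determine what the condition for $k$ objectives still guarantees for $m>k$ objectives. Let each of $m$ smooth functions of $n$ variables be either minimized or maximized, and let the strong multiobjective Guignard constraint qualification for $k$ objectives hold at a feasible point. Then at most $2\sum_{i=k}^{n-1}\binom{m-1}{i}$ of these $2^m$ problems have this point as a strict local Pareto optimal point of order one without Kuhn–Tucker multipliers. A cardinality constraint attains the bound. For independent random gradients with densities, we find the exact worst-case probability, over all dimensions, that the point is locally Pareto optimal without multipliers. For symmetric densities and large $k$, it passes from zero to one at $m=2k$. We also characterize the tangent cones which are extremal for centered Gaussian gradients.

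**Keywords** Generalized polar cone · Multiobjective Kuhn–Tucker condition · Weakest constraint qualification · Hyperplane arrangement · Random objectives

**Mathematics Subject Classification** 90C29 · 90C46 · 52C35 · 60D05

## 1 Introduction

This article concerns the multiobjective optimization problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\leqq 0,\ h(x)=0 \qquad (MOP)$$

with continuously differentiable functions $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$. Throughout, $\bar x$ is a fixed point of the feasible set $X$. The relations $\leqq$ and $<$ are meant componentwise, and $x\leq y$ stands for $x\leqq y$ with $x\neq y$. We write $e$ for the all-ones vector and $e_i$ for the unit vectors.

The Guignard constraint qualification provides multipliers for one objective, but in general not for two. This is the gap between multiobjective and single-objective optimization [3, 6, 13]. Haeser and Ramos [9] found the weakest constraint qualification which closes it, and Stein and Volk [12] obtained weak, proper and strong versions from a generalized polarity.

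These conditions depend on the number of objectives. The condition for $k$ objectives rules out the corresponding gap for $m\leqq k$. For $k\geqq n$ it becomes the Abadie constraint qualification [12, Th. 4.5] and rules out the gap for all $m$. Our aim is to answer a question about the remaining range, which does not seem to have been raised: *how often can the Kuhn–Tucker rule fail for $m$ objectives if the constraints are only qualified for $k$?*

We first count failures among the $2^m$ ways to minimize or maximize each component of $f$. Under the strong condition for $k$ objectives, the number of choices for which $\bar x$ is strict local Pareto optimal of order one, but not a weak Kuhn–Tucker point, is at most

$$2\sum_{i=k}^{n-1}\binom{m-1}{i}.$$

The bound holds for every $f$ and is sharp. It vanishes exactly in the two known cases $m\leqq k$ and $k\geqq n$.

Under the same condition, we then let the gradients at $\bar x$ be independent random vectors with densities. Their asymmetry is bounded by a parameter $\beta\in[1/2,1]$, where $\beta=1/2$ means symmetry. Over all dimensions, the largest possible probability that $\bar x$ is locally Pareto optimal without multipliers is exactly

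$$\pi(k,m,\beta)=\sum_{i=k+1}^{m}\binom mi\beta^i(1-\beta)^{m-i}+\binom{m-1}{k}(1-\beta)^m. \tag{1}$$

In particular, for large $k$, constraints which are qualified for $k$ objectives serve almost $2k$ symmetric random objectives with high probability, and the factor two is optimal.

Our counting argument builds on the classical deletion and restriction of hyperplanes, as used by Wendel [14] and Cover [7]. Its one-sided form for nonconvex sets is related to the reverse Sauer inequality [4] and to Lawrence's work on the orthants met by a convex set [11]. Random sign changes are a standard model in the average-case analysis of the simplex method [2], and hyperplane arrangements are used in [5] to count Pareto optima of random discrete problems. These works do not treat constraint qualifications. The link is that the strong multiobjective Guignard condition loses at most one objective under restriction to a hyperplane.

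Section 2 recalls the required notions. Section 3 proves the counting results for general cones, and Sect. 4 applies them to $MOP$ and shows their sharpness. Section 5 treats random objectives and the extremal tangent cones. Section 6 gives examples, and Sect. 7 contains final remarks.

## 2 Preliminaries

### 2.1 Optimality Notions and Generalized Polarity

The point $\bar x$ is *local weak Pareto optimal* if no feasible $x$ near $\bar x$ satisfies $f(x)<f(\bar x)$, and *local Pareto optimal* if the same is true with $\leq$. It is *local Geoffrion proper Pareto optimal* [8] if, for some $M>0$ and all feasible $x$ near $\bar x$, the vector $f(\bar x)-f(x)$ lies in the closed cone

$$D_M=\{y\in\mathbb R^m\mid \max_i y_i\leqq M\max\{0,-y_1,\dots,-y_m\}\}.$$

It is *strict local Pareto optimal of order one* [10] if $\max_i(f_i(x)-f_i(\bar x))\geqq\alpha\|x-\bar x\|$ holds for some $\alpha>0$ and all feasible $x$ near $\bar x$. Each of these four notions implies the preceding one.

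Let $g_I$ collect the inequality constraints active at $\bar x$. Then $\bar x$ is a *weak Kuhn–Tucker point* if

$$\nabla f(\bar x)\lambda+\nabla g_I(\bar x)\mu+\nabla h(\bar x)\nu=0$$

is solvable with $\lambda\geq0$ and $\mu\geqq0$. It is a *proper* Kuhn–Tucker point if $\lambda>0$ is possible. It is a *strong* one if $\lambda>0$, $\mu>0$ is possible and the gradients in the equation span $\mathbb R^n$.

We write $T$ for the Bouligand tangent cone to $X$ at $\bar x$, and

$$L=\{d\in\mathbb R^n\mid \nabla g_I(\bar x)^\top d\leqq0,\ \nabla h(\bar x)^\top d=0\}\supseteq T$$

for the linearization cone. Closed cones are assumed to contain the origin, and the dimension of a cone is that of its span. For a closed cone $A\subseteq\mathbb R^n$, the generalized polar cones from [12] are

$$\begin{aligned}
A^{\not>,m}&=\{V\in\mathbb R^{n\times m}\mid V^\top a\not>0\ \ \forall a\in A\},\\
A^{\ngeq,m}&=\{V\in\mathbb R^{n\times m}\mid V^\top a\ngeq0\ \ \forall a\in A\},\\
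A^{\ngeqq,m}&=\{V\in\mathbb R^{n\times m}\mid V^\top a\ngeqq0\ \ \forall a\in A\setminus\{0\}\}.
\end{aligned}$$

The first is closed and the third is open [12, Prop. 3.1].

**Proposition 2.1** ([12, Props. 2.1, 2.2]) *Put $V=-\nabla f(\bar x)$.*

(a) *If $\bar x$ is local weak Pareto optimal, then $V\in T^{\not>,m}$.*

(b) *The point $\bar x$ is strict local Pareto optimal of order one if and only if $V\in T^{\ngeqq,m}$.*

(c) *It is a weak, proper or strong Kuhn–Tucker point if and only if $V$ lies in $L^{\not>,m}$, $L^{\ngeq,m}$ or $L^{\ngeqq,m}$, respectively.*

### 2.2 Multiobjective Guignard Constraint Qualifications

By [12, Lemma 4.1, Th. 4.2], the proper, weak and strong multiobjective Guignard constraint qualifications at $\bar x$ for $k\geqq1$ objectives can be written as

$$\begin{aligned}
\text{PMOGCQ}(k):&\quad T^{\ngeq,k}\subseteq L^{\ngeq,k},\\
\text{WMOGCQ}(k):&\quad T^{\not>,k}\subseteq L^{\not>,k},\\
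\text{SMOGCQ}(k):&\quad T^{\ngeqq,k}\subseteq L^{\not>,k},
\end{aligned}$$

and each of them implies the next.

**Example 2.1** For $1\leqq k<n$, let $X_k$ consist of the vectors in $\mathbb R^n$ with at most $k$ nonzero entries, described by the vanishing of all products of $k+1$ distinct coordinates. Let $X_k^+$ arise by adding the constraint $-x\leqq0$. At $\bar x=0$ each set equals its tangent cone, and $L$ is $\mathbb R^n$ or $\mathbb R^n_{\geqq}$, respectively. Every $W\in\mathbb R^{n\times k}$ satisfies $W^\top T=W^\top L$, by linear algebra in the first case and by Carathéodory's theorem in the second. Hence the PMOGCQ$(k)$ holds in both cases.

### 2.3 Generic Jacobians

**Lemma 2.1** *For every closed cone $A$, the set $A^{\not>,m}\setminus A^{\ngeqq,m}$ has Lebesgue measure zero.*

*Proof* For $V$ in this Borel set, choose $a\in A\setminus\{0\}$ with $V^\top a\geqq0$. Then $V+W\notin A^{\not>,m}$ holds whenever $W^\top a>0$, and these $W$ fill the fraction $2^{-m}$ of each ball around the origin. Thus no element of the set is a density point, and Lebesgue's density theorem gives the claim. □

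By Proposition 2.1, outside a null set of Jacobians the four optimality notions therefore agree, and so do the three Kuhn–Tucker notions.

For a sign vector $\sigma\in\{\pm1\}^m$ put $V_\sigma=V\operatorname{diag}(\sigma)$. We call the possibly empty sets $\{d\mid V_\sigma^\top d>0\}$ the *cells* of $V$. Schläfli's formula [7, 14] states that $m$ central hyperplanes in general position divide $\mathbb R^j$ into

$$c(m,j)=2\sum_{i=0}^{j-1}\binom{m-1}{i}$$

regions. We use it in the following form.

**Lemma 2.2** *Let $E$ be a subspace of dimension $j\geqq1$, or a closed halfspace of such a subspace. For almost every $V\in\mathbb R^{n\times m}$, the number of cells which meet $E$ is $c(m,j)$ in the first case and $\sum_{i=0}^{j-1}\binom mi$ in the second. All remaining sign vectors satisfy $V_\sigma\in E^{\ngeqq,m}$.*

*Proof* The first count is Schläfli's formula. For the second, add the bounding hyperplane to obtain $c(m+1,j)/2$. The last assertion follows from Lemma 2.1. □

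## 3 Gap Cones

### 3.1 Definition and Restriction to Hyperplanes

**Definition 3.1** A *pair* $(A,K)$ consists of a closed convex cone $K\subseteq\mathbb R^n$ and a closed cone $A\subseteq K$. Its *gap cones* are

$$G_m(A,K)=A^{\ngeqq,m}\setminus K^{\not>,m},\qquad \widetilde G_m(A,K)=A^{\ngeqq,m}\setminus K^{\ngeqq,m}.$$

For $k\geqq1$ the pair is called *$k$-regular* if $G_k(A,K)=\emptyset$. For integers $k\leqq0$ every pair counts as $k$-regular.

The cone $G_m(A,K)$ is open and contained in $\widetilde G_m(A,K)$. Both are invariant under column permutations. The SMOGCQ$(k)$ says that $(T,L)$ is $k$-regular. For $u\in\mathbb R^n$ we abbreviate $A_u=A\cap u^\perp$ and $K_u=K\cap u^\perp$.

**Lemma 3.1** *Let $(A,K)$ be $k$-regular.*

(a) *For $1\leqq j\leqq k$, both $G_j(A,K)$ and $\widetilde G_j(A,K)$ are empty.*

(b) *For every $u\in\mathbb R^n$, the pair $(A_u,K_u)$ is $(k-1)$-regular.*

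*Proof* For part a we use the perturbation from [12, Lemma 4.4b]. Suppose that $V\in\widetilde G_j(A,K)$, and choose $d\in K\setminus\{0\}$ with $V^\top d\geqq0$. For small $t>0$ the matrix $V+tde^\top$ lies in $G_j(A,K)$. Repeating one of its columns produces an element of $G_k(A,K)$, a contradiction.

In part b we may assume $k\geqq2$. Suppose that $(V,w)\in G_{k-1}(A_u,K_u)$, where $w$ is the last column, and choose $d\in K_u$ with $(V,w)^\top d>0$. For $t>0$ the matrix

$$W_t=(V,\ tw+u,\ tw-u)\in\mathbb R^{n\times k}$$

satisfies $W_t^\top d>0$. By $k$-regularity there is a unit vector $a^t\in A$ with $W_t^\top a^t\geqq0$, that is, $V^\top a^t\geqq0$ and $|u^\top a^t|\leqq t\,w^\top a^t$. A cluster point $a$ for $t\searrow0$ is a unit vector in $A_u$ with $(V,w)^\top a\geqq0$. This contradicts the choice of $(V,w)$. □

### 3.2 A Splitting Inequality

Square brackets denote the truth value, zero or one, of a statement.

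**Lemma 3.2** *Let $(A,K)$ be a pair, $u\in\mathbb R^n$, and $V\in\mathbb R^{n\times j}$ with $j\geqq1$.*

(a) *We have*

$$[(u,V)\in G_{j+1}(A,K)]+[(-u,V)\in G_{j+1}(A,K)]\ \leqq\ [V\in G_j(A,K)]+[V\in G_j(A_u,K_u)].$$

(b) *The same inequality holds for $\widetilde G$, provided that $u^\top d=0$ for all $d\in K\cap(-K)$ with $V^\top d=0$.*

*Proof* For part a we may assume, by symmetry, that $(u,V)\in G_{j+1}(A,K)$. Then $V\in(A_u)^{\ngeqq,j}$, and some $d\in K$ satisfies $u^\top d>0$ and $V^\top d>0$. Suppose that there is a vector

$$d'\in K\quad\text{with}\quad u^\top d'<0,\quad V^\top d'\geqq0. \tag{2}$$

Then the open segment from $d$ to $d'$ contains a point $d''\in K_u$ with $V^\top d''>0$. So (2) implies $V\in G_j(A_u,K_u)$.

If the left-hand side equals two, then a vector as in (2) exists, and $V\in A^{\ngeqq,j}$ holds. Hence the right-hand side equals two.

Let the left-hand side equal one. If $V\in A^{\ngeqq,j}$, then $V\in G_j(A,K)$. Otherwise some $a\in A\setminus\{0\}$ satisfies $V^\top a\geqq0$, and $(u,V)\in A^{\ngeqq,j+1}$ forces $u^\top a<0$. Because of $A\subseteq K$, the choice $d'=a$ fulfills (2).

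For part b we use the same case distinction with nonzero vectors $d,d'\in K$ satisfying $u^\top d\geqq0\geqq u^\top d'$, $V^\top d\geqq0$ and $V^\top d'\geqq0$. We only have to find a nonzero point of $u^\perp$ on the closed segment between them. If $u^\top d=0$, take $d$. Otherwise take any point of $u^\perp$ on the segment. If it were zero, $d'$ would be a negative multiple of $d$. This would give $d\in K\cap(-K)$ and $V^\top d=0$, contrary to $u^\top d\neq0$. □

### 3.3 Counting Sign Vectors

With $\binom li=0$ for $i<0$ and for $i>l$, put

$$b(k,m,r)=2\sum_{i=k}^{r-1}\binom{m-1}{i},\qquad b(k,m)=2\sum_{i\geqq k}\binom{m-1}{i}.$$

We have $b(k,m,r)\leqq b(k,m)$, with equality for $r\geqq m$, and $b(k,m,r)=c(m,r)-c(m,k)$ for $1\leqq k\leqq r$. For $m\geqq2$, Pascal's rule gives

$$b(k,m,r)=b(k,m-1,r)+b(k-1,m-1,r-1), \tag{3}$$

and likewise $b(k,m)=b(k,m-1)+b(k-1,m-1)$. For $V\in\mathbb R^{n\times m}$, let $N(A,K,V)$ be the number of sign vectors with $V_\sigma\in G_m(A,K)$.

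**Lemma 3.3** *Let $(A,K)$ be $k$-regular with $\dim K\leqq r$.*

(a) *For $U\in\mathbb R^{n\times l}$ and $V\in\mathbb R^{n\times j}$ with $l\geqq0$ and $j\geqq1$, at most $\sum_{i=k+1-j}^{r-1}\binom li$ vectors $\sigma\in\{\pm1\}^l$ satisfy $(U_\sigma,V)\in G_{l+j}(A,K)$.*

(b) *Every $V\in\mathbb R^{n\times m}$ satisfies $N(A,K,V)\leqq b(k,m,r)$.*

(c) *For every $V\in\mathbb R^{n\times m}$, at most $b(k,m)$ sign vectors satisfy $V_\sigma\in\widetilde G_m(A,K)$.*

*Proof* We prove part a by induction on $l$, for all pairs and all $k$ and $r$ simultaneously. For $l=0$ the sum equals one unless $j\leqq k$ or $r=0$, and in these cases $G_j(A,K)$ is empty.

Let $l\geqq1$ and let $u$ be the first column of $U$. If $K\subseteq u^\perp$, no sign vector qualifies. Otherwise $\dim K_u\leqq r-1$. We sum Lemma 3.2a over the signs of the other columns of $U$. By Lemma 3.1b and the induction hypothesis, the count is at most

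$$\sum_{i=k+1-j}^{r-1}\binom{l-1}{i}+\sum_{i=k-j}^{r-2}\binom{l-1}{i}=\sum_{i=k+1-j}^{r-1}\binom li .$$

Part b is the case $j=1$, applied to both signs of the last column.

For part c we use induction on $m$. The case $m=1$ is trivial for $k\leqq0$ and follows from Lemma 3.1a for $k\geqq1$. Let $m\geqq2$. If $V^\top(K\cap(-K))=\mathbb R^m$, then every cell of $V$ meets $K$, so that part b already counts the sign vectors in question. Otherwise the columns of $V$ are linearly dependent as functionals on $K\cap(-K)$. One of them, say $u$, then vanishes on this subspace wherever all the others do. Lemma 3.2b thus applies for all signs of the other columns, and the count is at most $b(k,m-1)+b(k-1,m-1)=b(k,m)$. □

## 4 Deterministic Bounds for the Gap

### 4.1 Upper Bounds

Let $MOP_\sigma$ be the problem with objectives $\sigma_1f_1,\dots,\sigma_mf_m$ and the constraints of $MOP$.

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and put $r=\dim L$.*

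(a) *Let the SMOGCQ$(k)$ hold. Among the problems $MOP_\sigma$ for which $\bar x$ is strict local Pareto optimal of order one, $\bar x$ fails to be a weak Kuhn–Tucker point for at most $b(k,m,r)$. It fails to be a strong Kuhn–Tucker point for at most $b(k,m)$.*

(b) *Let the WMOGCQ$(k)$ hold. Among the problems $MOP_\sigma$ for which $\bar x$ is local Geoffrion proper Pareto optimal, $\bar x$ fails to be a weak Kuhn–Tucker point for at most $b(k,m,r)$. It fails to be a proper Kuhn–Tucker point for at most $b(k,m)$.*

*Proof* Put $V=-\nabla f(\bar x)$. Part a is Lemma 3.3b,c for the pair $(T,L)$, combined with Proposition 2.1.

For part b we pass to the image space and put $A=\operatorname{cl}(V^\top T)$ and $K=V^\top L$. Since $K$ is polyhedral, $(A,K)$ is a pair in $\mathbb R^m$, and $\dim K\leqq r$. If $W\in A^{\ngeqq,k}$, then $VW\in T^{\not>,k}\subseteq L^{\not>,k}$, which means $W\in K^{\not>,k}$. So the pair is $k$-regular.

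Let $\bar x$ be local Geoffrion proper Pareto optimal for $MOP_\sigma$. Taking limits of difference quotients gives $\operatorname{diag}(\sigma)A\subseteq D_M$ for some $M>0$. As $D_M\cap\mathbb R^m_{\geqq}=\{0\}$, we obtain $\operatorname{diag}(\sigma)\in A^{\ngeqq,m}$. By Proposition 2.1c, $\bar x$ is a weak or proper Kuhn–Tucker point of $MOP_\sigma$ exactly if $\operatorname{diag}(\sigma)$ lies in $K^{\not>,m}$ or $K^{\ngeqq,m}$, respectively. It remains to apply Lemma 3.3b,c to the identity matrix. □

**Remark 4.1** For weak Pareto optimality there is no such bound without a genericity assumption. Take $X_k$ from Example 2.1 with $n=m>k$ and $f(x)=x$. The origin is weak Pareto optimal for all $2^m$ problems and a weak Kuhn–Tucker point for none.

### 4.2 Sharpness and a Converse

**Lemma 4.1** *Let $L$ be a subspace of dimension $r\geqq k\geqq1$, and let $W\in\mathbb R^{n\times k}$ satisfy $W^\top a\neq0$ for all $a\in T\setminus\{0\}$.*

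(a) *Some $V\in\mathbb R^{n\times m}$ satisfies $N(T,L,V)\geqq b(k,m,r)$.*

(b) *If $W\in T^{\ngeqq,k}$ and $m\geqq k$, then some $V\in\mathbb R^{n\times m}$ satisfies $N(T,L,V)>b(k,m,r)$.*

*Proof* For $U\in\mathbb R^{k\times m}$, the relation $U_\sigma\in(\mathbb R^k)^{\ngeqq,m}$ implies $(WU)_\sigma\in T^{\ngeqq,m}$. By Lemma 2.2, for almost every $U$ there are thus at most $c(m,k)$ sign vectors with $(WU)_\sigma\notin T^{\ngeqq,m}$. By openness the same bound holds for all $V$ near $WU$. Almost every such $V$ has $c(m,r)$ cells which meet $L$. Hence $N(T,L,V)\geqq c(m,r)-c(m,k)$, which is part a.

For part b we choose $U$ as before, but within the open set

$$\{U\in\mathbb R^{k\times m}\mid WU\in T^{\ngeqq,m},\ U^\top e>0\},$$

which contains $(e_1,\dots,e_k,e,\dots,e)$. Then $\sigma=e$ is one of the $c(m,k)$ sign vectors with $U_\sigma\notin(\mathbb R^k)^{\ngeqq,m}$, and yet $(WU)_\sigma\in T^{\ngeqq,m}$. This improves the estimate by one. □

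**Theorem 4.2**

(a) *For all $1\leqq k<n$ and $m\geqq1$, the set $X_k$ at $\bar x=0$ and some linear $f$ attain the bound $b(k,m,n)$ in both parts of Theorem 4.1. For $n\geqq m$ they also attain the bounds $b(k,m)$. Thus all four bounds are sharp, even under the PMOGCQ$(k)$.*

(b) *Let $L$ be a subspace of dimension $r$, and fix $k$ and $m$ with $1\leqq k\leqq\min\{m,r\}$. Then the bound $b(k,m,r)$ of Theorem 4.1a holds for all $f$ with $m$ components if and only if the SMOGCQ$(k)$ holds.*

*Proof* For part a, apply Lemma 4.1a to a matrix $W$ all of whose $k\times k$ minors are nonzero, and put $f(x)=-V^\top x$. In part b, sufficiency is Theorem 4.1a. If the SMOGCQ$(k)$ fails, then $T^{\ngeqq,k}$ is nonempty, and Lemma 4.1b provides a linear $f$ which violates the bound. □

Part b applies, in particular, whenever no inequality constraint is active.

## 5 Random Objectives

Let $f$ now be random, and assume that $V=(v^1,\dots,v^m)=-\nabla f(\bar x)$ has a density. We call

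$$\gamma=\mathbb P(V\in G_m(T,L))$$

the *gap probability*. By Sect. 2.3 it is the probability that $\bar x$ is locally Pareto optimal but not a Kuhn–Tucker point, whichever of the notions from Sect. 2.1 are used. By $B_l$ we denote a binomial random variable with $l$ trials and success probability $1/2$.

### 5.1 Sign-Invariant Jacobians

We call $V$ *sign-invariant* if all $V_\sigma$ have the same distribution. Its columns may be dependent.

**Theorem 5.1** *Let the SMOGCQ$(k)$ hold, put $r=\dim L$, and let $V$ be sign-invariant with a density. Then*

$$\gamma\ \leqq\ \mathbb P(k\leqq B_{m-1}\leqq r-1). \tag{4}$$

*In particular,*

$$\gamma\leqq\exp\Big(-\frac{(2k-m)^2}{2m}\Big)\ \text{ for }m\leqq2k,\qquad \gamma\leqq\frac{\max\{r-k,0\}}{\sqrt{\pi k}}\ \text{ for all }m. \tag{5}$$

*For the set $X_k$, equality holds in (4) for suitable independent symmetric columns.*

*Proof* Sign-invariance gives $\gamma=2^{-m}\,\mathbb E\,N(T,L,V)$, so (4) follows from Lemma 3.3b. The first bound in (5) is Hoeffding's inequality for $\mathbb P(B_m\geqq k)$. For the second, note that for fixed $i\geqq1$ the probability $\mathbb P(B_l=i)$ is largest at $l=2i$. Hence

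$$\mathbb P(B_l=i)\leqq\binom{2i}{i}4^{-i}\leqq\frac1{\sqrt{\pi i}}. \tag{6}$$

For equality, take the matrix from the proof of Theorem 4.2a, add small independent uniform noise to its columns, and give them independent uniform signs. Since the gap cone is open, $N(T,L,V)=b(k,m,n)$ holds almost surely. □

### 5.2 Independent Gradients without Symmetry

The *bias* of a probability density $\varphi$ on $\mathbb R^n$ is

$$\frac12\int\max\{\varphi(v),\varphi(-v)\}\,dv\ \in[1/2,1].$$

It equals $1/2$ exactly for even densities. A Gaussian vector with mean $\bar v$ and covariance $\tau^2I$ has bias $\Phi(\|\bar v\|/\tau)$, where $\Phi$ is the standard normal distribution function.

**Theorem 5.2** *Let $1\leqq k<m$ and $\beta\in[1/2,1]$, and let $\pi(k,m,\beta)$ be given by (1).*

(a) *If the SMOGCQ$(k)$ holds and the columns of $V$ are independent with densities of bias at most $\beta$, then $\gamma\leqq\pi(k,m,\beta)$.*

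(b) *For $X_k^+$ in dimension $n=m(2k+3)$ and $\bar x=0$, there are such densities with $\gamma=\pi(k,m,\beta)$.*

*Proof* We begin with part a. If $\varphi_i$ is the density of $v^i$, the even function $\min\{\varphi_i(v),\varphi_i(-v)\}$ has integral at least $2-2\beta$. We may therefore write

$$\varphi_i=(2-2\beta)\psi_i+(2\beta-1)\chi_i$$

with probability densities $\psi_i$ and $\chi_i$, where $\psi_i$ is even. Generate the columns from these mixtures. Let $J$ be the random set of indices for which $\chi_i$ is used, and put $j=|J|$.

Given $J$, the distribution of $V$ is invariant under sign changes of the columns outside $J$. Lemma 3.3b for $j=0$ and Lemma 3.3a for $j\geqq1$ give

$$\mathbb P(V\in G_m(T,L)\mid J)\ \leqq\ \begin{cases}\mathbb P(B_{m-1}\geqq k),&j=0,\\ \mathbb P(j+B_{m-j}\geqq k+1),&j\geqq1.\end{cases} \tag{7}$$

With $j$ random, $j+B_{m-j}$ is binomial with $m$ trials and success probability $(2\beta-1)+(1-\beta)=\beta$. Averaging the second expression in (7) over all $J$, including $J=\emptyset$, thus gives the sum in (1). The correction for $J=\emptyset$ is

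$$(2-2\beta)^m\big(\mathbb P(B_{m-1}\geqq k)-\mathbb P(B_m\geqq k+1)\big)=\binom{m-1}{k}(1-\beta)^m .$$

This proves part a. For part b we construct columns which attain (7) for all $J$ at once.

*Step 1: a family of projections.* Put $n_0=2m(k+1)$, so that $n=n_0+m$. For $\varepsilon>0$ let $W\in\mathbb R^{n\times k}$ have the rows

$$(-1)^l\big(1,\varepsilon l,\dots,(\varepsilon l)^{k-1}\big),\qquad l=1,\dots,n_0,$$

followed by $m$ copies of $e_k^\top$. Any $k$ of the first $n_0$ rows are linearly independent, and so are any $k-1$ of them together with $e_k^\top$. Since the elements of $T=X_k^+$ are nonnegative, $W^\top a\neq0$ holds for all $a\in T\setminus\{0\}$.

For $J\subseteq\{1,\dots,m\}$ with $j=|J|\leqq k$, let $T_J\subseteq T$ consist of all $a\geqq0$ with at most $k-j$ nonzero entries outside the positions $n_0+i$, $i\in J$. Put

$$R_0=\mathbb R^k,\qquad R_j=(\mathbb R^{k-j}\times\{0\})+\mathbb R_{\geqq}\,e_k\quad(1\leqq j\leqq k).$$

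For $j\geqq1$, the span of any $k-j$ of the first $n_0$ rows is the graph of a linear map on $\mathbb R^{k-j}$ whose entries are $O(\varepsilon)$. Hence, as $\varepsilon\searrow0$, every cluster point of vectors $W^\top a/\|W^\top a\|$ with $a\in T_J\setminus\{0\}$ lies in $R_j$. For $j=0$ this is trivial.

*Step 2: blocked sign vectors.* Choose $u^1,\dots,u^m\in\mathbb R^k$ such that, for each $J$ with $j\leqq k$, the conclusion of Lemma 2.2 holds for $R_j$ and the columns $u^i$, $i\notin J$. For $\sigma=(\sigma_i)_{i\notin J}$, call $(J,\sigma)$ *blocked* if $j>k$, or if no $y\in R_j\setminus\{0\}$ satisfies $\sigma_i(u^i)^\top y\geqq0$ for all $i\notin J$. For $1\leqq j\leqq k$, the cone $R_j$ is a halfspace of dimension $k-j+1$. By Lemma 2.2, for every $J$ the fraction of blocked $\sigma$ therefore equals the right-hand side of (7).

By Step 1 we can fix $\varepsilon$ so small that the vectors $y^i=Wu^i$ satisfy

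$$(\sigma_iy^i)_{i\notin J}\in(T_J)^{\ngeqq,m-j}\quad\text{for all blocked }(J,\sigma)\text{ with }j\leqq k. \tag{8}$$

*Step 3: descent directions in $L$.* Divide the first $n_0$ positions into $2m$ consecutive blocks of length $k+1$. Let $\xi^\nu\geqq0$ carry the entries $\binom k0,\dots,\binom kk$ on block $\nu$ and zeros elsewhere. The $k$th difference of a polynomial of degree less than $k$ vanishes, so $W^\top\xi^\nu=0$. We now redefine

$$y^i=Wu^i+\eta(\xi^i-\xi^{m+i})$$

with $\eta>0$ so small that (8) persists. For each $(J,\sigma)$ and sufficiently large $t$, the vector

$$d=\sum_{i\in J}e_{n_0+i}+t\sum_{i\notin J,\ \sigma_i=1}\xi^i+t\sum_{i\notin J,\ \sigma_i=-1}\xi^{m+i}\ \in L$$

satisfies $\sigma_i(y^i)^\top d>0$ for all $i\notin J$. Fix one such $d$ for each $(J,\sigma)$. Put $z^i=e_{n_0+i}-\delta e$, with $\delta>0$ so small that each of these finitely many $d$ satisfies $(z^i)^\top d>0$ for all $i\in J$.

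*Step 4: the densities.* If $a\in T\setminus\{0\}$ satisfies $(z^i)^\top a\geqq0$ for all $i\in J$, then $a_{n_0+i}>0$ for these $i$. This forces $j\leqq k$ and $a\in T_J$. By (8) and Step 3, for every blocked $(J,\sigma)$ the matrix with columns $z^i$, $i\in J$, and $\sigma_iy^i$, $i\notin J$, therefore lies in $G_m(T,L)$.

Independently for each $i$, choose $z^i$ with probability $2\beta-1$, and $y^i$ or $-y^i$ with probability $1-\beta$ each. Obtain $v^i$ by adding independent noise, uniform on a small ball around the origin. The density of $v^i$ has an even component of mass $2-2\beta$, so its bias is at most $\beta$. Since $G_m(T,L)$ is open, equality holds in (7) for every $J$. □

By (6), the last term in (1) is at most $1/(2\sqrt{\pi k})$. The law of large numbers thus locates the transition.

**Corollary 5.1** *Fix $\beta\in[1/2,1]$ and let $k\to\infty$ with $m/k\to\alpha$. Consider the worst-case gap probability over all dimensions, all constraints with the SMOGCQ$(k)$, and all independent gradients with densities of bias at most $\beta$. It tends to zero for $\alpha<1/\beta$ and to one for $\alpha>1/\beta$. The same is true with the WMOGCQ$(k)$ or the PMOGCQ$(k)$.*

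### 5.3 Extremal Tangent Cones

The densities which attain (4) in Theorem 5.1 have small support. We now determine when equality is possible for Gaussian Jacobians. Call a pair *$(k,m,r)$-extremal* if it is $k$-regular, $\dim K\leqq r$, and $N(A,K,V)=b(k,m,r)$ holds for almost every $V\in\mathbb R^{n\times m}$.

**Lemma 5.1** *Let $1\leqq k<s=\min\{m,r\}$. A $k$-regular pair with $\dim K\leqq r$ is $(k,m,r)$-extremal if and only if $A$ is a subspace of dimension $k$ and $\dim(K\cap(-K))\geqq s$.*

*Proof* For sufficiency, apply Lemma 2.2 to $A$, to $K\cap(-K)$ and to the span of $K$. Since $c(m,s)=c(m,r)$, almost every $V$ has $N(A,K,V)=c(m,r)-c(m,k)$. We prove necessity in three steps.

*Step 1: extremality is inherited.* Summing Lemma 3.2a over the signs of $V$ gives

$$N(A,K,(u,V))\leqq N(A,K,V)+N(A_u,K_u,V).$$

For $r\geqq1$, almost every $u$ satisfies $\dim K_u\leqq r-1$. We combine this with (3), Lemma 3.1b, Lemma 3.3b and Fubini's theorem. For any integer $k$, any $m\geqq2$ and any $r\geqq1$, a $(k,m,r)$-extremal pair is then also $(k,m-1,r)$-extremal, and $(A_u,K_u)$ is $(k-1,m-1,r-1)$-extremal for almost every $u$.

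*Step 2: the lineality space of $K$.* By Step 1 we may reduce $m$ to $s$ and then restrict $s-1$ times. For a dense set of tuples $(u^1,\dots,u^{s-1})$, the intersection of the pair with $E=\{u^1,\dots,u^{s-1}\}^\perp$ is $(k-s+1,1,r-s+1)$-extremal. As $b(k-s+1,1,r-s+1)=2$, the cone $K\cap E$ meets $\{d\mid v^\top d>0\}$ for almost every $v$.

Suppose that $\dim(K\cap(-K))<s$, and choose $u^1,\dots,u^{s-1}$ spanning this subspace. Then $K\cap E$ is pointed, so some $v$ is negative on all of its nonzero elements. By compactness of the unit sphere, this property persists under small changes of $(u^1,\dots,u^{s-1},v)$. This is a contradiction.

*Step 3: the cone $A$.* By Step 1 the pair is $(k,k+1,r)$-extremal, and $b(k,k+1,r)=2$. Since meeting a cell is an open condition on $V$, it follows that

$$A\text{ meets at most }2^{k+1}-2\text{ cells of any }V\in\mathbb R^{n\times(k+1)}. \tag{9}$$

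It suffices to find a $k$-dimensional subspace $F\subseteq A$. Indeed, $F$ meets $c(k+1,k)=2^{k+1}-2$ cells of a generic $V$. Any $a\in A\setminus F$ could be placed in a further cell by adding vectors from $F^\perp$ to the columns, contrary to (9). We find $F$ by induction on $k$.

Let $k=1$. The origin lies in the convex hull of the unit vectors of $A$. Otherwise the open set $A^{\ngeqq,1}$ would be nonempty and would contain some $v$ not orthogonal to $K\cap(-K)$, so that $v\in G_1(A,K)$. Hence there are nonzero $a^0,\dots,a^l\in A$ with sum zero and with $a^1,\dots,a^l$ linearly independent. If $l\geqq2$, prescribe

$$V^\top a^1=(2,-1)^\top,\qquad V^\top a^2=(-1,2)^\top,\qquad V^\top a^i=0\quad(i>2).$$

Then $a^0,a^1,a^2$ lie in three different cells, contrary to (9). So $l=1$, and $A$ contains a line.

For $k\geqq2$, Step 1 and the induction hypothesis show that $A_u$ is a subspace of dimension $k-1$ for almost every $u$.

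Let $k=2$. Then $A$ contains infinitely many lines. Suppose that three of them are spanned by independent vectors $a^1,a^2,a^3$, and let $a^4$ span a fourth. After scaling and renumbering, either all four vectors are independent, or $a^4=a^1+a^2$, or $a^4=a^1+a^2+a^3$. In each case some $V$ satisfies

$$V^\top a^1=(2,2,-1)^\top,\quad V^\top a^2=(2,-1,2)^\top,\quad V^\top a^3=(-1,2,2)^\top,\quad V^\top a^4>0.$$

The vectors $\pm a^i$ then occupy all eight cells, contrary to (9). So all lines in $A$ lie in one plane $F$, and $A_u=F\cap u^\perp$ for almost every $u$. Since $A$ is closed, it contains $F$.

Let $k\geqq3$. Choose $u$ and $w$ such that $A_u$ and $A_w$ are subspaces of dimension $k-1$ and $w$ is not orthogonal to $A_u$. Then $A_u\cap A_w=A_u\cap w^\perp$ has dimension $k-2\geqq1$, and $F=A_u+A_w$ has dimension $k$. For almost every $z$, the subspace $A_z$ contains $(A_u\cap z^\perp)+(A_w\cap z^\perp)$. This sum has dimension $2(k-2)-(k-3)=k-1$ and therefore equals $F\cap z^\perp$. Closedness again gives $F\subseteq A$. □

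**Theorem 5.3** *Let the SMOGCQ$(k)$ hold with $k<\min\{m,r\}$, where $r=\dim L$. Let $V$ be sign-invariant with an almost everywhere positive density. Then equality holds in (4) if and only if $T$ is a subspace of dimension $k$ and $L$ contains a subspace of dimension $\min\{m,r\}$.*

*Proof* Since $N(T,L,V)\leqq b(k,m,r)$ holds everywhere, equality in (4) means that $(T,L)$ is $(k,m,r)$-extremal. Now apply Lemma 5.1. □

The constraint $x_{k+1}^2+\dots+x_n^2=0$ realizes equality at the origin. Under the WMOGCQ$(k)$, however, the inequality in Theorem 5.3 is always strict. Indeed, this condition implies the Guignard constraint qualification [12, Th. 4.3], so a subspace $T$ would have to equal $L$.

## 6 Examples

The following criterion provides large values of $k$ at degenerate points.

**Proposition 6.1** *Let $1\leqq k\leqq n$. If every subspace of dimension $n-k+1$ contains a nonzero element of $T\cap(-T)$, then the SMOGCQ$(k)$ holds. If $T=-T$ and $L=\mathbb R^n$, the converse is also true.*

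*Proof* For $W\in\mathbb R^{n\times k}$, the subspace $\{d\mid W^\top d\in\mathbb Re\}$ has dimension at least $n-k+1$. It thus contains some $a\neq0$ with $\pm a\in T$. One of the vectors $\pm W^\top a$ is nonnegative, so $T^{\ngeqq,k}$ is empty.

For the converse, let $E$ be a subspace of dimension $n-k+1$. By Lemma 3.1b, applied $k-1$ times, the pair $(T\cap E,E)$ is $1$-regular. This excludes $T\cap E=\{0\}$. □

In both examples below, $V$ is sign-invariant with a density.

**Example 6.1** Let there be only $q<n$ equality constraints, and let $h$ be odd. At $\bar x=0$, the Borsuk–Ulam theorem provides a feasible antipodal pair on every sphere around the origin in every subspace of dimension $q+1$. Hence the SMOGCQ$(n-q)$ holds, whatever the rank of $\nabla h(0)$. By (5), we have $\gamma\leqq q/\sqrt{\pi(n-q)}$ for every number of objectives.

**Example 6.2** Consider the constraint $\det x=0$ on $\mathbb R^{\ell\times\ell}$ with $\ell\geqq2$. At $\bar x=0$, the cone $T$ consists of the singular matrices and $L$ is the whole space. The largest dimension of a space of real $\ell\times\ell$ matrices whose nonzero elements are nonsingular is the Radon–Hurwitz number $\rho(\ell)$ [1]. It equals $8a+2^b$ if $\ell$ is an odd multiple of $2^{4a+b}$ with $0\leqq b\leqq3$.

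By Proposition 6.1, the SMOGCQ$(k)$ holds exactly for $k\leqq\ell^2-\rho(\ell)$. Although the Abadie constraint qualification fails, (5) gives

$$\gamma\ \leqq\ \frac{\rho(\ell)}{\sqrt{\pi(\ell^2-\rho(\ell))}}=O\Big(\frac{\log\ell}{\ell}\Big),$$

uniformly in $m$. For $\ell=3$ and any nine objectives, at most two of the $512$ problems $MOP_\sigma$ have the origin as a strict local Pareto optimal point of order one without multipliers.

## 7 Final Remarks

All probabilities above refer to a fixed feasible point, and they are not conditioned on its optimality. They measure how often a Kuhn–Tucker test discards this point although it is locally Pareto optimal.

Theorem 5.1 allows dependent gradients but needs sign-invariance, while Theorem 5.2 allows asymmetry but needs independence. Centered Gaussian objectives with general correlations satisfy neither assumption. We do not know whether a $k$-dimensional tangent space is still the worst case for them. The same question arises for general ordering cones, whose sign changes need not tile the image space.

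## References

1. Adams, J.F., Lax, P.D., Phillips, R.S.: On matrices whose real linear combinations are nonsingular. Proc. Am. Math. Soc. **16**, 318–322 (1965)
2. Adler, I., Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J. ACM **32**(4), 871–895 (1985)
3. Aghezzaf, B., Hachimi, M.: On a gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **109**(2), 431–435 (2001)
4. Bollobás, B., Radcliffe, A.J.: Defect Sauer results. J. Comb. Theory Ser. A **72**(2), 189–208 (1995)
5. Brunsch, T., Goyal, N., Rademacher, L., Röglin, H.: Lower bounds for the average and smoothed number of Pareto-optima. Theory Comput. **10**(10), 237–256 (2014)
6. Castellani, M., Pappalardo, M.: About a gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **109**(2), 437–439 (2001)
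7. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. **EC-14**(3), 326–334 (1965)
8. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**(3), 618–630 (1968)
9. Haeser, G., Ramos, A.: Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. **187**(2), 469–487 (2020)
10. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**(2), 264–284 (2002)
11. Lawrence, J.: Lopsided sets and orthant-intersection by convex sets. Pac. J. Math. **104**(1), 155–173 (1983)
12. Stein, O., Volk, M.: Generalized polarity and weakest constraint qualifications in multiobjective optimization. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02256-7
13. Wang, S., Yang, F.M.: A gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **68**(2), 389–391 (1991)
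14. Wendel, J.G.: A problem in geometric probability. Math. Scand. **11**, 109–111 (1962)
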